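# What Does a Near Tie Cost? Tight Support Bounds for Decision-Preserving Retraining

Claude

*Autonomous unpublished manuscript*

## Abstract

Decision-preserving acquisition asks for a small set of training examples on which retrained candidates reproduce an observed map of scenario-wise winners. We determine how this set must grow as the smallest winner gap $\Delta$ shrinks, when the candidates are ridge regressors and retained examples may be reweighted. Our bounds are independent of the pool size and the feature dimension. If one candidate is retrained and the others are frozen, the worst-case support is $\Theta\big(k\log(1/\Delta)/\log(k\log(1/\Delta))\big)$ for $k$ validation points, and $\Theta(\Delta^{-1/2})$ for validation slices of unrestricted size. If two or more candidates are retrained on the same design, it is $\Theta(1/\Delta)$. The last lower bound needs only two values of the penalty and three validation points, so a second retrained candidate can raise the cost exponentially. With a single validation point, a choice between two penalties is cheap again: the worst case is $(1+o(1))\log(1/\Delta)/\log\log(1/\Delta)$.

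## 1 Introduction

A model-selection protocol trains several candidates on the same data and records which one wins in each validation scenario. Anonymous (n.d.) introduced *decision-preserving acquisition* (DPA), the problem of finding a cheap training design that yields the same winners with prescribed margins. They prove that the optimum is NP-hard to compute, and they search for good designs by linearizing the margins with a *decision-response operator*. They also suggest that near-tied candidates make preservation harder.

We ask how much harder. The linearization suggests that a near tie should be free once weights are allowed. By Carathéodory's theorem, $k$ linear functions of the weights can be reproduced exactly by $k$ examples, whatever the gap and however many models are involved. Retraining is nonlinear, however, and a small design lies far from the point of linearization. Bounds that account for retraining depend either on the dimension or polynomially on the required accuracy.

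The answer turns on a feature of the protocol that the linearization does not see: whether more than one candidate has to be retrained on the shared design. For one ridge model, a small correction to the proposed weights makes the response operator exact, and most of Carathéodory's theorem survives. Two models call for different corrections, and this conflict can force a design to keep a constant fraction of the pool.

Table 1: Worst-case number of retained examples as $\Delta\to0$, with $L=\log(1/\Delta)$. The penalties and the numbers of candidates and scenarios are fixed.

| Retrained candidates | $k$ validation points | Unrestricted slices |
|---|---|---|
| One | $\Theta(kL/\log(kL))$ | $\Theta(\Delta^{-1/2})$ |
| Two or more (at least three scenarios) | $\Theta(1/\Delta)$ | $\Theta(1/\Delta)$ |

**Contributions.**

- **A Carathéodory theorem for retraining.** A deterministic algorithm preserves any $k$ predictions of a ridge model, with an error that decays faster than exponentially in the number of retained examples. It needs no assumption on dimension or spectral decay. Matching lower bounds give the first row of Table 1.
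- **The cost of a shared design.** Two penalties and three validation points can require $1/(180\Delta)$ examples, although four examples reproduce either candidate's validation predictions exactly. For $M$ candidates and $T$ scenarios, $O(MT+1/\Delta)$ examples always suffice.
- **A single comparison.** For two penalties and one validation point, we find the worst-case support with its leading constant.

## 2 Related work

### 2.1 Weighted data selection and coresets

Carathéodory arguments give exact weighted summaries whose size depends on the dimension $d$. About $d^2$ examples preserve a least-squares objective (Maalouf et al., 2019), and $d+1$ preserve a strictly convex minimizer (Hanneke et al., 2025). Zhang (2026) and Liu & Wang (2026) sharpen the least-squares theory for budgets of order $d$.

Sampling gives dimension-free coresets of size polynomial in $1/\varepsilon$ (Alishahi & Phillips, 2024). Discrepancy and kernel thinning improve the exponent under dimension or covering-number assumptions (Karnin & Liberty, 2019; Gong et al., 2024). These results control a whole objective or predictor. We control only the quantities that a protocol reads. To our knowledge, no dimension-free bound logarithmic in $1/\varepsilon$ was known for preserving $k$ ridge predictions by nonnegative reweighting. For large slices, we borrow the idea of matching the leading eigendirections exactly from kernel recombination (Hayakawa et al., 2022).

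### 2.2 Reweighted least squares and rounding

Moitra & Rohatgi (2023) linearize the weighted normal equations by taking weight times residual as the variable. Lemma 4.1 is a form of that substitution. Moving within the null space of the constraints until a coordinate freezes goes back to Beck & Fiala (1981), and walks guided by a second-order potential appear in Pesenti & Vladu (2023). The new difficulty here is that residuals can differ by many orders of magnitude. Lemma 4.2 deals with it.

### 2.3 Determinantal representations

A ridge predictor is an average of minimum-norm interpolants over a determinantal point process (Dereziński et al., 2020; Fanuel et al., 2021). We combine this identity with stochastic domination for determinantal measures (Lyons, 2003; 2014) to compare two penalties.

## 3 Problem Setup

**Pool and Candidates.** The pool has $N$ examples with labels $y_i\in[-1,1]$. Each of the $M$ candidates is either *frozen*, meaning that its predictions do not depend on the design, or *retrained*. A retrained candidate $m$ has features $x_{m,i}$ of norm at most $1$ and a penalty $\lambda_m\ge1/\kappa$, where $\kappa\ge1$. Given weights $a$, it returns

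$$w_m(a)=\arg\min_w\ \frac{\lambda_m}{2}\|w\|^2+\frac12\sum_{i=1}^N a_i\big(y_i-\langle x_{m,i},w\rangle\big)^2 .$$

The dimension is arbitrary, so kernel ridge regression with a kernel bounded by $1$ is included.

**Designs and Costs.** A design is a vector $a\in[0,\infty)^N$ shared by all candidates. Its cost is the number of retained examples, $|\operatorname{supp}a|$. The baseline is $a^0=(1/N,\dots,1/N)$.

In the notation of Anonymous (n.d.), $a=\alpha/N$, and their designs obey the cap $\alpha_i\le1$. We drop the cap because, under it, a design of bounded size trains a model that tends to zero as $N$ grows. Our lower bounds hold for all nonnegative weights, so they also cover capped and unweighted designs. Corollary 4.5 restores the cap.

**Scenarios and Margins.** Scenario $t\in\{1,\dots,T\}$ is a finite slice of validation points, again with features of norm at most $1$ and labels in $[-1,1]$. Let $F_{m,t}(a)$ be the mean squared error of candidate $m$ on slice $t$. Let $D_{\rm val}(t)$ be the baseline winner, and let $\mathrm{gap}_t$ be its lead over the runner-up. We assume $\mathrm{gap}_t\ge\Delta$ for all $t$, where $0<\Delta\le1/16$, and write $L=\log(1/\Delta)$.

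A design *preserves the winners* if $D_{\rm val}(t)$ is the unique winner of every scenario. For $\eta\in(0,1)$, it is *$\eta$-feasible* if

$$F_{m,t}(a)-F_{D_{\rm val}(t),t}(a)\ge\eta\,\mathrm{gap}_t\qquad\forall t,\ \forall m\ne D_{\rm val}(t).$$

The upper bounds in Table 1 produce $\eta$-feasible designs, while the lower bounds apply to every design that preserves the winners. Implied constants depend only on $\kappa$ and $\eta$.

**Residual Bound.** Comparing the objective at $w_m(a)$ with its value at $0$ gives $\|w_m(a)\|^2\le\kappa\sum_ia_i$. Hence the residual $r$ at any training or validation point satisfies

$$|r|\le2\sqrt\kappa\ \text{ if }\textstyle\sum_ia_i\le1,\qquad |r|\le3\sqrt\kappa\ \text{ if }\sum_ia_i\le2. \tag{1}$$

## 4 Exact Response and One Retrained Candidate

This section treats a single ridge model and drops the index $m$. All proofs are in Appendix A.

### 4.1 Making the Response Operator Exact

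At a design $a$, write $w=w(a)$, $H=\lambda I+\sum_ia_ix_ix_i^\top$ and $r_i=y_i-\langle x_i,w\rangle$. Let $J$ be a set of examples with nonzero residuals. For $\zeta\in\mathbb R^J$, define

$$u=H^{-1}\sum_{j\in J}\zeta_jr_jx_j,\qquad b_j=\frac{\langle x_j,u\rangle}{r_j}\quad(j\in J). \tag{2}$$

The vector $u$ is the first-order parameter response to the weight change $\zeta$, and $b_j$ is the relative decrease of residual $j$.

**Lemma 4.1** (Exact Response)**.** *Let*

$$a_j(\theta)=a_j+\frac{\theta\zeta_j}{1-\theta b_j}\quad(j\in J),\qquad a_i(\theta)=a_i\quad(i\notin J). \tag{3}$$

*Whenever these weights are defined and nonnegative, $w(a(\theta))=w+\theta u$.*

To use (3) without inflating the weights, we need a direction for which $b$ is small. With $R=\operatorname{diag}(r_j)_{j\in J}$ and $G=(x_i^\top H^{-1}x_j)_{i,j\in J}$, we have $b=R^{-1}GR\zeta$. This matrix can be huge when the residuals have different scales. Its $p$-th power, however, pays the condition number of $R$ only once.

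**Lemma 4.2** (A Slow Direction)**.** *Let $G$ be an $n\times n$ positive semidefinite matrix with diagonal entries at most $\kappa$. Let $R$ be invertible with condition number at most $\chi$, and let $E\subseteq\mathbb R^n$ be a subspace of codimension at most $c$, where $c\ge1$. Fix $h>2\kappa$ and put $p=1+\lfloor\log\chi/\log(h/2\kappa)\rfloor$. If $n\ge2cp$, then some unit vector $\zeta\in E$ satisfies*

$$\|R^{-1}GR\zeta\|\le h\qquad\text{and}\qquad (R\zeta)^\top G(R\zeta)\le2\kappa\|R\zeta\|^2 .$$

### 4.2 Sparse Reweighting

**Theorem 4.3** (Carathéodory Theorem for Ridge Retraining)**.** *Let $C$ be a subspace of the feature space of dimension at most $k$, let $0<\varepsilon\le1$, and let $\Lambda\ge32\kappa$. There is a design $a$ with $\sum_ia_i\le2$ and*

$$|\operatorname{supp}a|\le4\Lambda+n_0,\qquad n_0:=2(k+1)\left(1+\frac{\log(6\kappa^{3/2}/\varepsilon)}{\log(\Lambda/16\kappa)}\right),$$

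*such that*

$$w(a)-w(a^0)=v+v',\qquad v\perp C,\qquad\|v\|^2\le\frac{180\kappa^3}{\Lambda},\qquad\|v'\|\le\varepsilon .$$

*Algorithm 1 finds it in at most $N+160\Lambda$ iterations.*

The algorithm decreases the potential $\Phi(a)=\sum_i\varphi(a_i)$, where

$$\varphi(z)=2z-\frac{\Lambda z^2}{2}\ \text{ for }0\le z\le\frac1\Lambda,\qquad\varphi(z)=z+\frac1{2\Lambda}\ \text{ for }z\ge\frac1\Lambda .$$

---

**Algorithm 1** Sparse Reweighting by Exact Response

Start from $a=a^0$, and set $w^0=w(a^0)$ and $\rho=\varepsilon/(2\kappa)$.

1. **Working set.** Let $J=\{j:0<a_j\le1/(2\Lambda),\ |r_j|\ge\rho\}$. If $|J|<n_0$, go to Step 4.
2. **Direction.** Apply Lemma 4.2 with $h=\Lambda/8$ and $E=\{\zeta:u\perp C,\ u\perp w-w^0\}$. Choose the sign of $\zeta$ so that $\sum_{j\in J}\varphi'(a_j)\zeta_j\le0$.
3. **Move.** Increase $\theta$ from $0$ in (3) until a weight in $J$ reaches zero or $\theta=1/(4\Lambda)$. Set $a\leftarrow a(\theta)$ and return to Step 1.
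4. **Pruning.** Set $a_i=0$ for every $i$ with $|r_i|<\rho$, and output $a$.

---

### 4.3 Tight Support Bounds

**Theorem 4.4** (One Retrained Candidate)**.** *Suppose exactly one candidate is retrained.*

1. *If the scenarios contain $k$ validation points in total and $\Delta\le1/(8k)$, there is an $\eta$-feasible design with $O(kL/\log(kL))$ examples. For every such $k$ and $\Delta$, some protocol needs $kL/(2\log(8kL))$ examples to preserve the winners.*
2. *For slices of any size, there is an $\eta$-feasible design with $O(T+\sqrt{T/\Delta})$ examples. Some protocol with $T=1$ needs $\Omega(\Delta^{-1/2})$ examples to preserve the winners.*

The same algorithm shows that, for one ridge model, the capped relaxation of Anonymous (n.d.) is nearly integral.

**Corollary 4.5** (Capped Designs)**.** *Let $N\ge16\kappa$ and $0<\varepsilon\le1$, and fix $k$ validation points. For every $\alpha\in[0,1]^N$ there is $\alpha'\in[0,1]^N$ with the following properties:*

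- *its cost satisfies $\sum_i\alpha_i'\le\sum_i\alpha_i+4\kappa$;*
- *it has at most $2(k+1)\big(1+\log_2(6\kappa^{3/2}/\varepsilon)\big)$ fractional entries;*
- *the $k$ predictions under $\alpha/N$ and $\alpha'/N$ differ by at most $\varepsilon$.*

## 5 Several Candidates on One Design

The correction (3) depends on the residuals of the model, so it cannot in general serve two models at once. We now show that no other method avoids the resulting cost.

### 5.1 The Cost of Sharing Weights

**Theorem 5.1** (Two Penalties, Three Validation Points)**.** *For every $\Delta\le1/16$ there is a protocol with all gaps at least $\Delta$ that has:*

- *a pool of $N=2\lceil1/(2\Delta)\rceil$ examples;*
- *two ridge candidates with the same features and penalties $1/8$ and $1/2$;*
- *three scenarios of one validation point each.*

*Every design that preserves its winners retains more than $1/(180\Delta)$ examples. Yet four examples, weighted separately for each candidate, reproduce all validation predictions exactly.*

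The rate gets no worse with more candidates or larger slices.

**Theorem 5.2** (Matching Upper Bound)**.** *Every protocol has an $\eta$-feasible design of total weight $1$ that retains at most*

$$2MT+1+\frac{52\kappa^3}{(1-\eta)\Delta}$$

*examples.*

### 5.2 A Single Comparison

Theorem 5.1 needs more than one validation point.

**Theorem 5.3** (Two Penalties, One Validation Point)**.** *Let two ridge candidates share their features and have penalties $1/\kappa\le\lambda_1<\lambda_2$. Suppose they are compared on one validation point with a nonzero label. If an integer $s\ge2\kappa$ satisfies*

$$(s-1)!>44\,\kappa^{s+1/2}/\Delta,$$

*then some design with at most $s$ examples preserves the winner. For fixed $\lambda_1<\lambda_2$, the worst-case number of examples needed is $(1+o(1))L/\log L$ as $\Delta\to0$.*

## 6 Discussion and Limitations

**Where the cost comes from.** In a sparse design, each retained example has a large weight and partly fits its own label. One model can offset this effect by adjusting the weight. Two penalties feel the effect differently, and the scenarios in Theorem 5.1 measure the difference. If each candidate could weight the acquired examples separately, applying Theorem 4.3 to each would preserve the winners on $k$ points with $O(MkL/\log(kL))$ examples. The exponential increase therefore comes from sharing the weights.

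**Why a logarithm remains.** Squared-loss residuals can change sign, which limits the models that nonnegative weights can produce. Logistic regression has no such limit. Every $w=\lambda^{-1}\sum_iv_iy_ix_i$ with $v\ge0$ is trained by the weights $a_i=v_i(1+e^{y_i\langle x_i,w\rangle})$, so Carathéodory's theorem applies directly to one such model. Theorem 4.4 shows that ridge regression admits no gap-free analogue.

**Scope and limitations.** The bounds are worst-case and concern ridge candidates. We do not claim optimal dependence on $\kappa$, $\eta$, $M$ or $T$. The upper bounds use weights, and Theorems 5.2 and 5.3 are existence results. Theorem 5.3 preserves the winner without a prescribed margin and may use very large weights. The case of two penalties and exactly two validation points remains open.

## 7 Conclusion

The evidence needed to preserve a near tie depends on how many candidates are retrained on it. With a fixed validation set, one ridge model needs a number of examples that is slightly sublogarithmic in the inverse gap. Two models that differ only in their penalty can need a number linear in it. Both rates are tight and independent of the pool size and the dimension.

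## References

Meysam Alishahi and Jeff M. Phillips. No dimensional sampling coresets for classification. In *ICML*, 2024.

Anonymous. Which examples preserve decisions? Verified inverse design for model selection. Manuscript under double-blind review, n.d.

József Beck and Tibor Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3(1):1–8, 1981.

Michał Dereziński, Feynman Liang, and Michael W. Mahoney. Exact expressions for double descent and implicit regularization via surrogate random design. In *NeurIPS*, 2020.

Michaël Fanuel, Joachim Schreurs, and Johan A. K. Suykens. Diversity sampling is an implicit regularization for kernel methods. *SIAM Journal on Mathematics of Data Science*, 2021.

Albert Gong, Kyuseong Choi, and Raaz Dwivedi. Supervised kernel thinning. In *NeurIPS*, 2024.

Steve Hanneke, Shay Moran, Alexander Shlimovich, and Amir Yehudayoff. Data selection for ERMs. In *COLT*, 2025.

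Satoshi Hayakawa, Harald Oberhauser, and Terry Lyons. Positively weighted kernel quadrature via subsampling. In *NeurIPS*, 2022.

Zohar Karnin and Edo Liberty. Discrepancy, coresets, and sketches in machine learning. In *COLT*, 2019.

Zhongxuan Liu and Hongzhi Wang. Weighted data selection: Sharp upper-half and five-dimensional laws. arXiv:2610.00101, 2026.

Russell Lyons. Determinantal probability measures. *Publications Mathématiques de l'IHÉS*, 98:167–212, 2003.

Russell Lyons. Determinantal probability: Basic properties and conjectures. In *Proceedings of the ICM*, 2014. arXiv:1406.2707.

Alaa Maalouf, Ibrahim Jubran, and Dan Feldman. Fast and accurate least-mean-squares solvers. In *NeurIPS*, 2019.

Ankur Moitra and Dhruv Rohatgi. Provably auditing ordinary least squares in low dimensions. In *ICLR*, 2023.

Yurii Nesterov. *Introductory Lectures on Convex Optimization*. Kluwer, 2004.

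Lucas Pesenti and Adrian Vladu. Discrepancy minimization via regularization. In *SODA*, 2023.

Guangjian Zhang. Exact risk ratios for weighted data selection in linear regression. arXiv:2608.28007, 2026.

# A Proofs

## A.1 Proof of Lemma 4.1 (Exact Response)

The residuals at $w+\theta u$ are $r_i(\theta)=r_i-\theta\langle x_i,u\rangle$. For $j\in J$ this equals $r_j(1-\theta b_j)$, so $(a_j(\theta)-a_j)\,r_j(\theta)=\theta\zeta_jr_j$. The gradient of the new objective at $w+\theta u$ is therefore

$$\lambda(w+\theta u)-\sum_ia_i(\theta)r_i(\theta)x_i=\Big(\lambda w-\sum_ia_ir_ix_i\Big)+\theta\Big(Hu-\sum_{j\in J}\zeta_jr_jx_j\Big)=0 .$$

The objective is strongly convex, so $w+\theta u$ is its minimizer. □

## A.2 Proof of Lemma 4.2 (A Slow Direction)

Let $V$ be the span of the eigenvectors of $G$ with eigenvalue at most $2\kappa$. Since $\operatorname{tr}G\le n\kappa$, we have $\dim V>n/2\ge cp$. The matrix $B=R^{-1}GR$ maps $R^{-1}V$ into itself.

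The conditions $\xi,B\xi,\dots,B^{p-1}\xi\in E$ amount to at most $cp$ linear equations, so they have a nonzero solution $\xi\in R^{-1}V$. By the choice of $p$,

$$\|B^p\xi\|=\|R^{-1}G^pR\xi\|\le\chi(2\kappa)^p\|\xi\|<h^p\|\xi\| .$$

Hence $\|B^{q+1}\xi\|<h\|B^q\xi\|$ for some $0\le q<p$. In particular $B^q\xi\neq0$, and we take $\zeta=B^q\xi/\|B^q\xi\|\in E$. The first claimed inequality holds by the choice of $q$. The second holds because $R\zeta\in V$. □

## A.3 Proof of Theorem 4.3 (Carathéodory Theorem for Ridge Retraining)

We have $z\le\varphi(z)\le2z$ and $|\varphi'|\le2$, so $\Phi(a^0)\le2$. We show by induction that $\Phi$ never increases. It follows that $\sum_ia_i\le2$ throughout.

**The direction exists.** By (1) and the definition of $J$, the matrix $R$ has condition number at most $\chi=3\sqrt\kappa/\rho=6\kappa^{3/2}/\varepsilon$. The diagonal entries of $G$ are at most $\kappa$, and $E$ has codimension at most $k+1$. Since $|J|\ge n_0$, Lemma 4.2 applies. It gives $\|b\|\le\Lambda/8$ and

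$$\|u\|^2\le\kappa\,u^\top Hu=\kappa\,(R\zeta)^\top G(R\zeta)\le18\kappa^3 . \tag{4}$$

**The potential decreases.** Let $\delta=a(\theta)-a$ with $0\le\theta\le1/(4\Lambda)$. Then $|\theta b_j|\le1/32$, which gives

$$|\delta_j|\le\frac1{2\Lambda}\qquad\text{and}\qquad\theta=\|\theta\zeta\|\le\frac{33}{32}\|\delta\| .$$

The weights in $J$ thus stay in $[0,1/\Lambda]$, where $\varphi$ is quadratic. We also have $\delta_j=\theta\zeta_j+\theta b_j\delta_j$. With the choice of sign in Step 2, this yields

$$\begin{aligned}\Phi(a(\theta))-\Phi(a)&=\sum_{j\in J}\varphi'(a_j)\delta_j-\frac\Lambda2\|\delta\|^2\\&\le2\theta\|b\|\|\delta\|-\frac\Lambda2\|\delta\|^2\le-\frac{31}{128}\Lambda\|\delta\|^2\le-\frac{\Lambda\theta^2}5 .\end{aligned}$$

Since $0\le\Phi\le2$, the step lengths satisfy $\sum\theta^2\le10/\Lambda$. So at most $160\Lambda$ steps have full length. Every other step sets a weight to zero permanently, which can happen at most $N$ times.

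**Displacement before pruning.** Let $w$ be the model when Step 4 is reached, and put $v=w-w^0$. By Lemma 4.1, each step adds to the model a vector $\theta u$ that is orthogonal to $C$ and to the displacement so far. Hence $v\perp C$, and (4) gives

$$\|v\|^2=\sum\theta^2\|u\|^2\le180\kappa^3/\Lambda .$$

**Pruning.** After Step 4, the gradient of the objective at $w$ has norm at most $\sum_{i:|r_i|<\rho}a_i|r_i|\le2\rho$, where the $a_i$ are the weights before pruning. By strong convexity, the minimizer moves by a vector $v'$ with $\|v'\|\le2\kappa\rho=\varepsilon$.

Each remaining example lies in the final set $J$ or has weight above $1/(2\Lambda)$. There are fewer than $n_0$ of the first kind and fewer than $4\Lambda$ of the second. □

## A.4 Proof of Theorem 4.4 (One Retrained Candidate)

Write $F_t(w)$ for the loss of the retrained candidate on slice $t$. For the upper bounds, it suffices to change each $F_t$ by at most $(1-\eta)\Delta$. We apply Theorem 4.3 with $\varepsilon=(1-\eta)\Delta/(14\sqrt\kappa)$. By (1),

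$$|F_t(w^0+v+v')-F_t(w^0+v)|\le\varepsilon(6\sqrt\kappa+\varepsilon)\le(1-\eta)\Delta/2 .$$

It remains to bound the effect of $v$.

**Upper bound for $k$ points.** Let $C$ be the span of the validation features, so that $v$ changes no prediction. Take $\Lambda=16\kappa\sqrt{8kL}$. The support is then

$$O\big(\sqrt{kL}+k+kL/\log(8kL)\big).$$

Since $L\ge\log(8k)$, we have $\log(8kL)\le2L$, so the last term dominates.

**Upper bound for slices.** Let $\Gamma_t$ be the second-moment matrix of the features in slice $t$, and let $\Gamma=\sum_t\Gamma_t$. Then $\operatorname{tr}\Gamma\le T$. Take

$$\Lambda=\Big\lceil32\kappa^{3/2}\sqrt{T/((1-\eta)\Delta)}\,\Big\rceil .$$

Let $C$ be spanned by the $T$ gradients $\nabla F_t(w^0)$ and the top $\Lambda$ eigenvectors of $\Gamma$, or all of its eigenvectors if there are fewer. Since $v\perp C$,

$$0\le F_t(w^0+v)-F_t(w^0)=v^\top\Gamma_tv\le\frac T\Lambda\|v\|^2\le\frac{180\kappa^3T}{\Lambda^2}\le\frac{(1-\eta)\Delta}2 .$$

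Because $\Lambda/(16\kappa)\ge2\Delta^{-1/2}$, the ratio of logarithms in $n_0$ is $O(1)$. The support is therefore $O(T+\Lambda)$.

**Lower bound for $k$ points.** We use a tridiagonal chain like the worst-case quadratic of Nesterov (2004). For orthonormal $e_0,\dots,e_\ell$, the chain has examples

$$x_j=(e_j-e_{j-1})/\sqrt2\quad(1\le j\le\ell),\qquad y_1=1,\quad y_2=\dots=y_\ell=0 .$$

Its Gram matrix $K$ has diagonal entries $1$ and adjacent entries $-1/2$. Let the pool consist of $k$ chains on mutually orthogonal subspaces, so $N=k\ell$. By the cofactor formula, the baseline prediction at the end $e_\ell$ of a chain is

$$p_\lambda=\frac{[(K+\lambda NI)^{-1}]_{\ell1}}{\sqrt2}=\frac{\sqrt2\cdot2^{-\ell}}{\det(K+\lambda NI)} . \tag{5}$$

If a design omits $x_j$, the objective decouples between $e_0,\dots,e_{j-1}$ and $e_j,\dots,e_\ell$. All labels in the second block are zero, so the prediction at $e_\ell$ is then $0$.

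Take $\lambda=1$. Then $2\le\det(K+NI)\le(N+1)^\ell$, so $(2N+2)^{-\ell}\le p_1\le1/2$. Give each chain one scenario, consisting of the point $e_\ell$ with label $1$. Add a frozen candidate that predicts $p_1/2$ at these points. At the baseline, the retrained candidate wins every scenario with gap

$$p_1-\tfrac34p_1^2\ge(8k\ell)^{-\ell}.$$

It loses a scenario as soon as any example is omitted.

Choose $\ell=\max\{1,\lfloor L/\log(8kL)\rfloor\}$. Then $(8k\ell)^\ell\le1/\Delta$, by the assumption on $\Delta$ if $\ell=1$, and because $\ell\le L$ otherwise. All $k\ell\ge kL/(2\log(8kL))$ examples are needed.

**Lower bound for slices.** Take $x_i=e_i$, $y_i=1$ and $\lambda=1$. The baseline model has every coordinate equal to $\mu=1/(N+1)$. Let the single slice consist of the $N$ points $(e_i,\mu)$, and let a frozen candidate predict $\mu/2$ on all of them. The gap is $\mu^2/4$.

A design with $s$ examples has loss at least $(1-s/N)\mu^2$, so preserving the winner requires $s>3N/4$. Now take $N+1=\lfloor1/(2\sqrt\Delta)\rfloor$. □

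## A.5 Proof of Corollary 4.5 (Capped Designs)

Run Algorithm 1 from $a=\alpha/N$, with $w^0=w(\alpha/N)$, $\Lambda=32\kappa$, and $C$ the span of the validation features. Make three changes:

- use $\varphi(z)=z+\frac\Lambda2z(\frac1N-z)$ on $[0,1/N]$;
- take $J=\{j:0<a_j<1/N,\ |r_j|\ge\rho\}$;
- also end a step when a weight in $J$ reaches $1/N$.

Since $\Lambda\le2N$, we still have $|\varphi'|\le2$ and $\varphi''=-\Lambda$, so the estimates of Section A.3 apply. The initial potential is at most $(\sum_i\alpha_i+\Lambda/8)/N$, and it bounds the final total weight. After pruning, every fractional entry of $\alpha'=Na$ lies in the final set $J$. □

## A.6 Proof of Theorem 5.1 (Two Penalties, Three Validation Points)

**Pool.** Let $n=N/2$ and $\delta=6\Delta$, and let $e',e_0,\dots,e_n$ be orthonormal. The first group of examples is $x_i=(e_0+e_i)/\sqrt2$ for $1\le i\le n$. The second group is $n$ copies of $e'/\sqrt2$. All labels are $1$. Candidate 1 has penalty $1/8$ and candidate 2 has penalty $1/2$.

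**Closed-form minimizers.** Put $u=\langle w,e_0\rangle/\sqrt2$ and $z=\langle w,e'\rangle/\sqrt2$. Let $v_i=a_ir_i/\lambda$ be the coefficient of $x_i$ in $w$. Then

$$u=\tfrac12\sum_{i\le n}v_i\qquad\text{and}\qquad\lambda v_i=a_i(1-u-v_i/2).$$

Solving gives $u=g/(1+g)$, where $g=\sum_{i\le n}a_i/(2\lambda+a_i)$. If $A$ is the total weight of the second group, then $z=A/(2\lambda+A)$. With subscripts denoting the candidate,

$$g_1=\sum_{i\le n}\frac{4a_i}{1+4a_i},\qquad g_2=\sum_{i\le n}\frac{a_i}{1+a_i},\qquad z_1=\frac{4A}{1+4A},\qquad z_2=\frac A{1+A}.$$

We will use the identity

$$\psi(\xi):=\frac{4\xi}{1+4\xi}-\frac\xi{1+\xi}=\frac13-\frac{(1-2\xi)^2}{3(1+4\xi)(1+\xi)} . \tag{6}$$

**Scenarios.** The three validation points are

$$\big(e'/\sqrt2,\ \tfrac12+\delta\big),\qquad\big(e'/\sqrt2,\ \tfrac12-\delta\big),\qquad\big((e_0-(1-\delta)e')/\sqrt2,\ 1\big).$$

At a point with label $y$ and predictions $p_1,p_2$, the loss difference is $F_2-F_1=(p_1-p_2)(2y-p_1-p_2)$.

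**Baseline winners.** At the baseline, $z_1=2/3$ and $z_2=1/3$. So candidate 1 wins the first scenario and candidate 2 wins the second, each with gap $2\delta/3\ge\Delta$.

Also $u_1=2N/(3N+4)\in[2/3-1/N,\,2/3]$ and $u_2\le1/3$. In the third scenario $p_m=u_m-(1-\delta)z_m$, so

$$p_1-p_2\ge\delta/3-1/N\ge\Delta\qquad\text{and}\qquad p_1+p_2\le\delta .$$

Candidate 1 wins it with gap at least $\Delta$.

**What preservation forces.** Suppose $a$ preserves the winners. The first two scenarios give $|z_1+z_2-1|<2\delta$. We have

$$z_1+z_2-1=\frac{4A^2-1}{(1+4A)(1+A)}\qquad\text{and}\qquad(1-2A)^2\le|4A^2-1| .$$

So (6) gives $z_1-z_2=\psi(A)>(1-2\delta)/3$. In the third scenario both predictions are below $1$, so candidate 1 wins only if $p_1>p_2$. Therefore

$$u_1-u_2>\frac{(1-\delta)(1-2\delta)}3\ge\frac13-\delta . \tag{7}$$

**What sparsity allows.** The middle term of (7) is positive, so the design retains some number $s\ge1$ of examples from the first group. With $\xi_i=a_i/(1+a_i)$, we have $g_1=\sum_i4\xi_i/(1+3\xi_i)$. Writing $g=g_2=\sum_i\xi_i$, Jensen's inequality gives $g_1\le4g/(1+3g/s)$. Hence

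$$u_1-u_2\le\psi(g)-\frac{12g^2/s}{(1+4g)(1+4g+3g/s)} .$$

If $g\le1/4$, then $\psi(g)\le\psi(1/4)=1/3-1/30$. If $g\ge1/4$, the subtracted term is at least $12/(88s)$. In both cases $u_1-u_2\le1/3-1/(30s)$. Comparing with (7) gives $s>1/(30\delta)=1/(180\Delta)$.

**Separate weights.** For either penalty, three equally weighted examples from the first group realize any $g\in[0,3)$. This range includes the baseline value, which is below $2$. One example from the second group realizes $A=1/2$. □

## A.7 Proof of Theorem 5.2 (Matching Upper Bound)

**Curvature.** Fix a retrained candidate, a design of total weight $1$, and a set $J$ of $n$ coordinates. For a validation point $(x,y)$, let $p(a)=\langle x,w(a)\rangle$ and $q_i=x^\top H^{-1}x_i$. Implicit differentiation gives

$$\partial_ip=q_ir_i,\qquad\partial_i\partial_jp=-G_{ij}(q_ir_j+q_jr_i).$$

Here $|q_i|\le\kappa$, $|r_i|\le2\sqrt\kappa$ and $\operatorname{tr}G\le\kappa n$. On the coordinates in $J$, it follows that $\|\nabla p\|^2\le4\kappa^3n$ and that $\nabla^2p$ has nuclear norm at most $4\kappa^{5/2}n$.

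By (1), the Hessian $2\nabla p\nabla p^\top+2(p-y)\nabla^2p$ of the squared error has nuclear norm at most $24\kappa^3n$. Averaging over the slice gives the same bound for every $F_{m,t}$.

**A penalized problem.** Let $f_1,\dots,f_{2MT}$ be the functions $\pm(F_{m,t}(a)-F_{m,t}(a^0))$. Put $\tau=(1-\eta)\Delta/(52\kappa^3)$ and $\beta=\log(2MT)/(\kappa^3\tau)$. Let $a$ minimize the continuous function

$$\Psi(a)=\frac1\beta\log\sum_le^{\beta f_l(a)}+25\kappa^3\sum_ia_i\max\{\tau-a_i,0\}$$

over the probability simplex. Then

$$\max_lf_l(a)\le\Psi(a)\le\Psi(a^0)\le26\kappa^3\tau=(1-\eta)\Delta/2 ,$$

so $a$ is $\eta$-feasible.

**The minimizer is sparse.** Let $J=\{i:0<a_i<\tau\}$, and suppose $n=|J|\ge2MT+2$. Let $E$ consist of the $\zeta\in\mathbb R^J$ that sum to zero and are orthogonal to the gradient of every $F_{m,t}$ at $a$. Then $\dim E\ge n/2$.

Along $\zeta\in E$, all first derivatives of the $f_l$ vanish. The second derivative of $\Psi$ along $\zeta$ is therefore

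$$\zeta^\top Q\zeta-50\kappa^3\|\zeta\|^2,$$

where $Q$ is a convex combination of the Hessians of the $f_l$ that does not depend on $\zeta$. The trace of $Q$ on $E$ is at most $24\kappa^3n$, so some unit $\zeta\in E$ has $\zeta^\top Q\zeta\le48\kappa^3$. Both $\zeta$ and $-\zeta$ are feasible directions, so this contradicts minimality.

Thus $|J|\le2MT+1$. At most $1/\tau$ further weights are nonzero. □

## A.8 Proof of Theorem 5.3 (Two Penalties, One Validation Point)

Let $(x^\circ,y^\circ)$ be the validation point. After negating all labels if necessary, we may assume $y^\circ>0$. Let $K$ be the Gram matrix of the pool, $y$ its label vector, and $c_i=\langle x_i,x^\circ\rangle$.

Call a set $S$ of examples *independent* if $\det K_S>0$. For such a set, let $f(S)=c_S^\top K_S^{-1}y_S$, with $f(\emptyset)=0$. This is the prediction of the minimum-norm interpolant of $S$. Call $S$ *small* if it is independent and $|S|\le s$.

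**Averaging identity.** For any design $a$ and penalty $\lambda$, the prediction at $x^\circ$ is

$$p=\frac{\sum_S\pi(S)f(S)}{\sum_S\pi(S)},\qquad\pi(S)=\det K_S\prod_{i\in S}\frac{a_i}\lambda, \tag{8}$$

where the sums run over independent sets. We include the short proof because $K$ may be singular.

Restrict to the support of $a$ and put $D=\operatorname{diag}(\lambda/a_i)$, so that $p=c^\top(K+D)^{-1}y$. This is the logarithmic derivative at $\theta=0$ of

$$\det(K+\theta yc^\top+D)=\sum_S\det\big(K_S+\theta y_Sc_S^\top\big)\prod_{i\notin S}D_{ii}.$$

The derivative of the minor indexed by $S$ is $c_S^\top\operatorname{adj}(K_S)y_S$. For independent $S$, this equals $f(S)\det K_S$. Otherwise it is zero, because the columns of the adjugate lie in $\ker K_S$, which is orthogonal to $c_S$. This proves (8).

**Domination.** At the baseline, (8) reads $p_m=\mathbb Ef(\mathbf S_m)$ for a random independent set $\mathbf S_m$. Put $Q_m=K(K+\lambda_mNI)^{-1}$. We use two facts from Lyons (2014, equation (2.12) and Theorem 2.9):

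- The set $\mathbf S_m$ is determinantal with kernel $Q_m$. That is, $\Pr(S\subseteq\mathbf S_m)=\det(Q_m)_S$ for all $S$.
- For determinantal sets with kernels $0\preceq Q_2\preceq Q_1\preceq I$, as here, $\mathbb Eh(\mathbf S_2)\le\mathbb Eh(\mathbf S_1)$ for every nondecreasing set function $h$.

**Small test designs.** Let $S\cup\{i\}$ be small, with $i\notin S$. Give weight $\theta$ to $i$ and a common weight $W$ to the members of $S$. By (8), as $W\to\infty$ the prediction of candidate $m$ tends to

$$(1-\omega_m)f(S)+\omega_mf(S\cup\{i\}),\qquad\omega_m=\frac{\theta d}{\lambda_m+\theta d},\qquad d=\frac{\det K_{S\cup\{i\}}}{\det K_S}.$$

Since $\omega_1>\omega_2$, taking $W$ large gives the following strict winners:

1. If $f(S)<y^\circ$ and $f(S\cup\{i\})>f(S)$, candidate 1 wins for small $\theta$.
2. If $f(S)\le y^\circ$ and $f(S\cup\{i\})<f(S)$, candidate 2 wins for any $\theta>0$.
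3. If $f(S)\le y^\circ<f(S\cup\{i\})$, candidate 2 wins for large $\theta$.

**Failure forces monotonicity.** Suppose no design with at most $s$ examples preserves the winner. We argue by induction on $|S|$, starting from $f(\emptyset)=0<y^\circ$.

- If the baseline winner is candidate 2, items 2 and 3 show that on small sets $f$ is nondecreasing, with values in $[0,y^\circ]$. Put $\sigma=1$.
- If the baseline winner is candidate 1, item 1 shows that on small sets $f$ is nonincreasing and at most $0$. Put $\sigma=-1$.

Define the nondecreasing set function $h(S)=\max\{\sigma f(S'):S'\subseteq S\text{ small}\}$, and put $\tilde p_m=\sigma\,\mathbb Eh(\mathbf S_m)$. Domination gives

$$\tilde p_2\le\tilde p_1\le y^\circ\ \text{ if }\sigma=1,\qquad\tilde p_1\le\tilde p_2\le0\ \text{ if }\sigma=-1 .$$

In both cases, the baseline loser's value $\tilde p$ is at least as close to $y^\circ$ as the baseline winner's.

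**Tail bound.** If $|S|=j\ge1$, then $\operatorname{tr}K_S\le j$, and the AM–GM inequality gives $\|\operatorname{adj}K_S\|\le e$. Also $\|c_S\|\|y_S\|\le j$. Summing over independent sets of size $j$,

$$\sum_{|S|=j}\frac{|f(S)|\det K_S}{(\lambda_mN)^j}\le\binom Nj\frac{\kappa^j}{N^j}\,ej\le\mu_j:=\frac{e\kappa^j}{(j-1)!}.$$

The functions $\sigma f$ and $h$ agree on small sets, so only the event $|\mathbf S_m|>s$ contributes to $p_m-\tilde p_m$. We bound its two contributions separately.

- The denominator in (8) is at least $1$, so the contribution of $|f|$ is at most $\sum_{j>s}\mu_j$.
- On this event, the maximum defining $h(\mathbf S_m)$ is attained at a subset of size $s$. Hence $0\le h(\mathbf S_m)\le\sum_{S\subseteq\mathbf S_m,\,|S|=s}|f(S)|$. Since $Q_m\preceq K/(\lambda_mN)$, each such $S$ has $\Pr(S\subseteq\mathbf S_m)\le\det K_S/(\lambda_mN)^s$. So the contribution of $h$ is at most $\mu_s$.

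As $s\ge2\kappa$, we obtain $|p_m-\tilde p_m|\le\sum_{j\ge s}\mu_j\le2\mu_s$. The loser's absolute error thus exceeds the winner's by at most $4\mu_s$. By (1), the gap is at most

$$16\sqrt\kappa\,\mu_s=\frac{16e\,\kappa^{s+1/2}}{(s-1)!}<\Delta ,$$

which is a contradiction. By Stirling's formula, the condition on $s$ holds for some $s=(1+o(1))L/\log L$.

**Lower bound.** Take one chain from Section A.4, with $\ell=N$, and the validation point $(e_N,-1)$. By (5) and Hadamard's inequality, $p_{\lambda_2}\ge(2+2\lambda_2N)^{-N}$. The smallest eigenvalue of $K$ is at most $1$, so (5) also gives $p_{\lambda_1}/p_{\lambda_2}\ge(1+\lambda_2)/(1+\lambda_1)$. Candidate 2 therefore wins with gap at least

$$2(p_{\lambda_1}-p_{\lambda_2})\ge\exp\big(-(1+o(1))N\log N\big).$$

This is at least $\Delta$ for some $N=(1-o(1))L/\log L$. If any example is omitted, both candidates predict $0$ and there is no unique winner. All $N$ examples are needed. □
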